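# A Short Convergence Proof for Truncated Conjugate Gradient Algorithms Closest to the Self-Scaling Memoryless BFGS Method, with a Correction for the Trace Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the global convergence theorem for Andrei's algorithm CGSSML, which uses a truncated Dai-Kou parameter, Powell's restart test and the improved Wolfe line search. If the objective is bounded below, its gradient is Lipschitz continuous and the iterates are bounded, then $\liminf\|g_k\|=0$ for the determinant scaling and for the measure function scaling. For the trace scaling the same conclusion is proved under the sufficient descent condition, which the original proof also uses. A smooth example in three variables shows that the statement for this scaling is false without an additional hypothesis. The usual estimates over blocks of iterations are replaced by a one-step identity for the inner product of the iterate with the unit search direction.

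**Keywords** Unconstrained optimization · Conjugate gradient method · Self-scaling memoryless BFGS · Improved Wolfe line search · Global convergence

**Mathematics Subject Classification** 49M37 · 90C30

## 1 Introduction

The self-scaling memoryless BFGS method of Perry [1] and Shanno [2] connects quasi-Newton and conjugate gradient methods. By projecting its search direction onto the set of conjugate gradient directions, Dai and Kou [3] obtained a family of algorithms with one scaling parameter. Andrei [4] derived three values of this parameter, from the determinant of the iteration matrix, from its trace, and from the measure function of Byrd and Nocedal [5]. His algorithm CGSSML combines them with the restart test of Powell [6]. The main convergence result, [4, Theorem 4.2], asserts that bounded iterates satisfy $\liminf\|g_k\|=0$ under the improved Wolfe line search, for every function that is bounded below and has a Lipschitz continuous gradient.

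The proofs in [3, 4] rest on the analysis of Gilbert and Nocedal [7]. Supposing that the gradients stay away from zero, one proves that the changes of the unit directions are square summable and verifies the so-called Property (\*). A further lemma produces arbitrarily long blocks of iterations in which more than half of the steps are long. An estimate of the displacement over such a block then contradicts boundedness. The most direct earlier version known to us, by Hager and Zhang [8], bounds the length of the path over each block and then estimates products of steplengths block by block.

In this paper no blocks are needed. With $u_k=d_k/\|d_k\|$, failure of convergence implies

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|x_{k+1}-x_k\|+o(1).$$

Powell's test keeps the right-hand side away from zero, which is impossible because $x_k^Tu_k$ is bounded. For the determinant and trace scalings the test can also be omitted, at the cost of one application of $\ln t\le t-1$.

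Two points about the statement should be made clear. First, [4, Theorem 4.2] quotes the untruncated conjugate gradient parameter. However, that paper replaces the parameter by its truncation [4, (21)], and uses the truncation both in the proof and in all three algorithms. We read the theorem accordingly. Second, the proof in [4] takes sufficient descent from results stated for the quasi-Newton direction and strongly convex functions. We prove this condition for the determinant and measure function scalings without convexity. For the trace scaling we must assume it: **the theorem as stated in [4] is false for that scaling**.

Several ingredients are due to others. The idea of playing slowly turning directions against bounded iterates is from [7]. The descent estimate is [3, Lemma 2.1], proved here by completing a square, much as in [8]. The line search estimate is Zoutendijk's [9], in the form used in [3]. Powell's test has entered earlier analyses of related methods [10, 11], and the bounds it gives on $g_{k+1}^Ty_k$ are used in [11] to obtain sufficient descent. We have not found the one-step argument or the counterexample in the literature.

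Section 2 describes the algorithm and Section 3 treats sufficient descent. Section 4 proves convergence for strongly convex functions and then the main result, Theorem 4.2. Section 5 gives the counterexample and a comparison with earlier proofs. It is not needed for the convergence theorems.

## 2 The Dai-Kou Family and the CGSSML Algorithm

For the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1}$$

we write $g=\nabla f$, use the Euclidean norm, and make the following assumption.

**Assumption 2.1** The function $f$ is differentiable and bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in\mathbb R^n$.

The iterations have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{2}$$

where $g_k=g(x_k)$. Put $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given a descent direction, that is, one with $g_k^Td_k<0$, the *improved Wolfe line search* [3] selects $\alpha_k>0$ such that

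$$f_{k+1}\le f_k+\min\{\varepsilon|g_k^Td_k|,\ \rho\alpha_kg_k^Td_k+\eta_k\}, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

Here $0<\rho<\sigma<1$, $\varepsilon>0$, and $\{\eta_k\}$ is positive and summable. The standard Wolfe conditions consist of (4) and $f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k$, and they imply (3).

The Dai-Kou parameter and its truncation, for a fixed $\eta\in[0,1)$, are

$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\left(\tau_k+\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{s_k^Ty_k}{\|s_k\|^2}\right)\frac{g_{k+1}^Ts_k}{d_k^Ty_k}, \tag{5}$$

$$\beta_k^+(\tau_k)=\max\left\{\beta_k(\tau_k),\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{6}$$

With $\chi_k=\|s_k\|^2\|y_k\|^2/(s_k^Ty_k)^2\ge1$, the determinant, trace and measure function scalings [4, (27), (34), (40)] are

$$\tau_k^{DE}=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad \tau_k^{TR}=(2-\chi_k)\frac{s_k^Ty_k}{\|s_k\|^2},\qquad \tau_k^{FI}=\frac{n-2+\chi_k}{n-1}, \tag{7}$$

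the last being defined for $n\ge2$.

**Algorithm CGSSML**

1. Choose $x_0$ and put $d_0=-g_0$, $k=0$.
2. If $g_k=0$, stop.
3. Find $\alpha_k>0$ satisfying (3) and (4), and compute $x_{k+1}$.
4. Take $\tau_k$ from (7) and put $\beta_k=\beta_k^+(\tau_k)$.
5. (Powell's test) If $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$, reset $\beta_k=0$.
6. Compute $d_{k+1}$ from (2), increase $k$ by one and return to step 2.

We consider runs that do not stop. The scaling may change from one iteration to the next, and additional restarts $\beta_k=0$ are allowed at any iteration.

The following notation is used throughout:

$$u_k=\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Tu_k,\qquad e_k=g_{k+1}^Tu_k,\qquad r_k=\frac{e_k}{u_k^Ty_k}.$$

For a descent direction $a_k>0$. Since $r_k=1-a_k/(u_k^Ty_k)$, condition (4) gives

$$u_k^Ty_k\ge(1-\sigma)a_k>0,\qquad |r_k|\le\frac1{1-\sigma}. \tag{8}$$

Since $s_k=\|s_k\|u_k$, formula (5) becomes

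$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k-r_kq_k}{d_k^Ty_k},\qquad q_k=\|y_k\|^2-(u_k^Ty_k)^2+\tau_ks_k^Ty_k. \tag{9}$$

In particular, $q_k=\|y_k\|^2$ for $\tau_k^{DE}$ and $q_k=(u_k^Ty_k)^2$ for $\tau_k^{TR}$.

## 3 Sufficient Descent of the Search Directions

The sufficient descent condition requires a constant $c>0$ such that

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{10}$$

**Proposition 3.1** *Under Assumption 2.1, if only the scalings $\tau_k^{DE}$ and $\tau_k^{FI}$ are used, then (10) holds with $c=\min\{3/4,\,1/L,\,1-\eta\}$. This is true with or without the truncation and Powell's test.*

**Proof** The case $k=0$ is clear. Assume the inequality for $d_k$, so that (8) holds. If $\beta_k$ is zero or the second entry in (6), then $-g_{k+1}^Td_{k+1}\ge(1-\eta)\|g_{k+1}\|^2$.

Otherwise $\beta_k=\beta_k(\tau_k)$. Write $g=g_{k+1}$, omit the index $k$, and put $p=\tau\|s\|^2/(s^Ty)$. From (9) and $r\,u^Ty=e$,

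$$-g^Td_{k+1}=\|g\|^2-r\,g^Ty+r^2q=\tfrac34\|g\|^2+\|ry-\tfrac12g\|^2+(p-1)e^2. \tag{11}$$

The component of $ry-\frac12g$ along $u$ is $e/2$, and $e^2\le\|g\|^2$. Hence

$$-g^Td_{k+1}\ge\tfrac34\|g\|^2+(p-\tfrac34)e^2\ge\min\{\tfrac34,p\}\|g\|^2.$$

For $\tau^{DE}$ we have $p=1$. For $\tau^{FI}\ge1$ we have $p\ge1/L$, because $s^Ty\le L\|s\|^2$. ■

**Remark 3.1** For the trace scaling $p=2-\chi_k$ may be negative. Condition (10) can be enforced by restarting whenever it fails for a fixed $c\in(0,1]$.

It also holds in CGSSML if the line search additionally ensures $g_{k+1}^Td_k\le|g_k^Td_k|$, as the strong Wolfe conditions do. Indeed, then $r\le1/2$ and $q\ge0$, and in the absence of a restart $0<g^Ty\le1.2\|g\|^2$. The first equality in (11), together with the first case of the proof, gives (10) with $c=\min\{0.4,1-\eta\}$.

## 4 Line Search and Convergence Analysis

Condition (3) enters the main theorem only through the following form of Zoutendijk's estimate.

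**Proposition 4.1** *Under Assumption 2.1, if all $d_k$ are descent directions and (3), (4) hold, then $a_k\|s_k\|\to0$ and $a_k\to0$.*

**Proof** By (3), $\rho a_k\|s_k\|\le f_k-f_{k+1}+\eta_k$. Summation gives $\sum a_k\|s_k\|<\infty$. By (8), $(1-\sigma)a_k^2\le La_k\|s_k\|$. ■

We first treat the strongly convex case [4, Theorem 4.1], on which the main theorem does not depend.

**Theorem 4.1** *Let $f$ be strongly convex and satisfy Assumption 2.1. Let all directions of CGSSML be descent directions, as the line search requires; this is automatic unless the trace scaling is used. Then $\|g_k\|\to0$, with or without the truncation and Powell's test.*

**Proof** Let $\mu>0$ be the modulus of strong convexity. Since $u_k^Ty_k\ge\mu\|s_k\|$ and $\|y_k\|\le L\|s_k\|$, the scalings (7) and the expression in parentheses in (5) are bounded. Thus $|\beta_k|\|d_k\|\le K\|g_{k+1}\|$ for some constant $K$. Strong convexity and (3) give

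$$\tfrac\mu2\|s_k\|^2\le f_{k+1}-f_k+a_k\|s_k\|\le\eta_k+a_k\|s_k\|\to0,$$

so $e_k=u_k^Ty_k-a_k\to0$. Finally, by (2),

$$\|g_{k+1}\|^2=\beta_k\|d_k\|e_k+a_{k+1}\|d_{k+1}\|\le\big(K|e_k|+(1+K)a_{k+1}\big)\|g_{k+1}\|,$$

and the factor in parentheses tends to zero. ■

We now come to general nonlinear functions.

**Theorem 4.2** *Let Assumption 2.1 be satisfied, and let CGSSML generate a bounded sequence $\{x_k\}$. If the trace scaling is used, assume also (10). Then:*

*(i) $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) The same conclusion holds when Powell's test is omitted, provided that for some constant $M$*

$$|\tau_k|\,s_k^Ty_k\le M\|s_k\|^2\quad\text{for all }k. \tag{12}$$

*The scalings $\tau_k^{DE}$ and $\tau_k^{TR}$ always satisfy (12).*

**Proof** Condition (10) holds by Proposition 3.1 or by hypothesis. If the conclusion fails, then, the iterates being bounded, there are constants with $0<\gamma\le\|g_k\|\le G$ for all $k$. Since $a_k\|d_k\|\ge c\gamma^2$ and $a_k\to0$, we have $\|d_k\|\to\infty$.

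It follows that $|\beta_k|\|d_k\|=\|d_{k+1}+g_{k+1}\|\to\infty$. On the other hand, $\beta_k\|d_k\|\ge-G$, because $\beta_k$ is either (6) or zero. Hence $\beta_k>0$ for all large $k$. For these $k$, the vector $u_k$ is the normalization of $u_{k+1}+g_{k+1}/\|d_{k+1}\|$, so $u_{k+1}-u_k\to0$. The bounded sequence $h_k=x_k^Tu_k$ therefore satisfies

$$h_{k+1}-h_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1). \tag{13}$$

(i) When $\beta_k>0$, Powell's test has not caused a restart, so $g_{k+1}^Ty_k\ge0.8\|g_{k+1}\|^2$. Thus $L\|s_k\|\ge\|y_k\|\ge0.8\gamma$ for all large $k$. Now (13) gives $h_k\to\infty$, a contradiction.

(ii) In (9) we have $|g_{k+1}^Ty_k|\le GL\|s_k\|$, $|q_k|\le(L^2+M)\|s_k\|^2$ and $d_k^Ty_k\ge(1-\sigma)c\gamma^2$. As $r_k$ and $s_k$ are bounded, $|\beta_k(\tau_k)|\le K\|s_k\|$ for some constant $K$. Hence $|\beta_k|\le K\|s_k\|+G/\|d_k\|$. Using $\ln t\le t-1$ and (2), we obtain

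$$\ln\frac{\|d_{k+1}\|}{\|d_k\|}\le|\beta_k|+\frac{G}{\|d_k\|}-1\le K\|s_k\|-1+o(1). \tag{14}$$

By (13) and (14), the sequence $Kh_k-\ln\|d_k\|$ is eventually increasing. But it tends to $-\infty$, a contradiction.

For the last assertion, $\tau_ks_k^Ty_k$ equals $(u_k^Ty_k)^2$ for $\tau_k^{DE}$ and $2(u_k^Ty_k)^2-\|y_k\|^2$ for $\tau_k^{TR}$. Both have absolute value at most $\|y_k\|^2\le L^2\|s_k\|^2$. ■

## 5 A Counterexample for the Trace Scaling and Comparisons

Hypothesis (10) for the trace scaling cannot be dropped, or even weakened to $g_k^Td_k<0$. As in the nonconvergence examples of Powell [12], Dai [13] and Diao [14] for other methods, we prescribe the iterates and gradients first and construct the function afterwards.

**Theorem 5.1** *For any admissible parameters in (3), (4) and (6), there are a compactly supported $f\in C^\infty(\mathbb R^3)$ and a bounded run of CGSSML with $\tau_k=\tau_k^{TR}$ such that $\lim\|g_k\|>0$. All directions are descent directions, all steps satisfy the standard Wolfe conditions, and neither the truncation nor Powell's test ever acts.*

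Such a function satisfies Assumption 2.1.

**Proof** *1) The directions.* For an even integer $m$, $\phi=2\pi/m$ and $w\in[0,0.02]$, consider the unit vectors

$$u_k=\big(\sqrt{1-w}\cos k\phi,\ \sqrt{1-w}\sin k\phi,\ (-1)^k\sqrt w\big).$$

Put $R_j=u_k^Tu_{k+j}=(1-w)\cos j\phi+(-1)^jw$, $C=R_1$ and $S=1-C^2$. For large $m$ we have $0.95<C<1$, hence $0<S<0.1$, for all these $w$. We choose $m$ and $w$ so that

$$C(R_2-C^2)=S^2. \tag{15}$$

This is possible by continuity. At $w=0$ the left side is negative. At $w=0.02$, as $m\to\infty$, the left side tends to $0.96\cdot0.0784$ and the right side to the smaller number $0.0784^2$.

*2) The gradients.* Until step 5, only sufficiently large indices $k\ge k_0$ are considered. Put $\delta_k=2^{-k^2}$, $C_k=C+\delta_k$ and $E_k=1-CC_k$. For numbers $\lambda_k>0$ to be determined, let

$$g_k=\lambda_k(u_{k-1}-C_ku_k),\qquad d_k=\lambda_kC_ku_k.$$

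Then

$$d_{k+1}=-g_{k+1}+\lambda_{k+1}u_k,\qquad a_k=\lambda_k\delta_k>0,\qquad e_k=\lambda_{k+1}E_{k+1}>0.$$

So $d_k$ is a descent direction and (4) holds. By (9),

$$\beta_k(\tau_k^{TR})\|d_k\|=\frac{g_{k+1}^Ty_k}{u_k^Ty_k}-e_k. \tag{16}$$

We need this to equal $\lambda_{k+1}$, which is equivalent to $-d_{k+1}^Ty_k=e_k\,u_k^Ty_k$. Substituting

$$u_k^Ty_k=\lambda_{k+1}E_{k+1}+\lambda_k\delta_k,\qquad -u_{k+1}^Ty_k=\lambda_{k+1}\delta_{k+1}+\lambda_k(R_2-CC_k),$$

we obtain the requirement

$$\frac{\lambda_{k+1}}{\lambda_k}=\frac{C_{k+1}(R_2-CC_k)-E_{k+1}\delta_k}{E_{k+1}^2-C_{k+1}\delta_{k+1}}=:\kappa_k.$$

By (15), $\kappa_k=1+O(\delta_k)$. Thus $\lambda_k=\prod_{j\ge k}\kappa_j^{-1}=1+O(\delta_k)$ is a positive solution, and

$$g_k=\bar g_k+O(\delta_k),\qquad\text{where }\bar g_k=u_{k-1}-Cu_k.$$

We have $\|\bar g_k\|^2=S$ and, by (15), $\bar g_{k+1}^T\bar g_k=-S^2$. Therefore $|g_{k+1}^Tg_k|/\|g_{k+1}\|^2\to S<0.2$, and Powell's test does not act. Nor does the truncation, since $\lambda_{k+1}>\eta e_k$.

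*3) The iterates.* The sequence $u_k$ has period $m$ and zero sum over a period. Hence there is an $m$-periodic sequence $v_k$ with $v_{k+1}-v_k=u_k$. Its $m$ points are distinct, because their projections on the first two coordinates are the vertices of a regular $m$-gon. For $0<\nu<1$ put

$$z_k=\sum_{j\ge0}\nu^ju_{k+j},\qquad x_k=v_k+\nu^kz_k.$$

The sequence $x_k$ is bounded, and $x_{k+1}-x_k=(1-\nu^k)u_k$ is a positive multiple of $d_k$. The number

$$F=\bar g_k^Tz_k=\sum_{j\ge0}\nu^j(R_{j+1}-CR_j)=\nu(R_2-C^2)+O(\nu^2)$$

does not depend on $k$. By (15), we can fix $\nu$ so small that $F>0$.

*4) The function.* Take a smooth compactly supported $\tilde f$ equal to $\bar g_j^T(x-v_j)$ near each $v_j$. Let $\psi$ be smooth, supported in the unit ball and equal to one near the origin. Since $z_k$ is nonzero and $m$-periodic, the balls with centers $x_k$ and radii $\nu^{2k}$, $k\ge k_0$, are pairwise disjoint when $k_0$ is large. Define

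$$f(x)=\tilde f(x)+\sum_{k\ge k_0}\psi\big(\nu^{-2k}(x-x_k)\big)\,(g_k-\bar g_k)^T(x-x_k).$$

For each $l$, the derivatives of order $l$ of the $k$-th term are $O(\delta_k\nu^{-2kl})$, which is summable in $k$. Hence $f$ is smooth and compactly supported, with $f(x_k)=F\nu^k$ and $\nabla f(x_k)=g_k$. For large $k$,

$$f(x_k)-f(x_{k+1})=F(1-\nu)\nu^k\ge\lambda_k\delta_k\ge-\rho g_k^Ts_k,$$

so the standard Wolfe conditions hold.

*5) The first step.* It remains to reach $x_{k_0}$ by a steepest descent step. Write $g=g_{k_0}$ and put

$$b=g+\frac{\|g\|^2}{a_{k_0}}u_{k_0},\qquad d_*=\frac{\|g\|^2}{\|b\|^2}\,b.$$

Here $b^Tg=0$, and $b\ne0$ because $g$ is not parallel to $u_{k_0}$. Choose $\alpha>0$ so large that $x_*=x_{k_0}-\alpha d_*$ lies outside the support of $f$. Add to $f$ a smooth function supported in a small ball around $x_*$, so that $\nabla f(x_*)=-d_*$ and $f(x_*)\ge f(x_{k_0})+\rho\alpha\|d_*\|^2$.

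Start the algorithm at $x_*$. Since $g^Td_*=0$, the step to $x_{k_0}$ satisfies the standard Wolfe conditions, and Powell's test does not act. The parameter (5) equals $\|g\|^2/\|d_*\|^2>0$, so it is not truncated. The next direction is $-g+b$, a positive multiple of $u_{k_0}$. By (16) and (6), its length has no effect on later directions. The run can therefore continue along the constructed sequence, and $\|g_k\|^2\to S>0$. ■

We close this section by comparing the proof of Theorem 4.2 with the earlier ones.

1) Part (i) uses only sufficient descent, $a_k\to0$, the truncation and Powell's test. It needs no upper estimate of $\beta_k$, no Property (\*), no square summability of $u_{k+1}-u_k$ and no counting of long steps.

2) The proof in [4] uses (12) for all three scalings, but for $\tau_k^{FI}$ that bound is derived there only under strong convexity. Part (i) avoids it. We make no claim for $\tau_k^{FI}$ when both Powell's test and (12) are absent.

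3) The simplification does not depend on restarts. Part (ii) with $\tau_k^{DE}$ is the convergence theorem of Dai and Kou [3] for that scaling. The argument also proves [7, Theorem 4.3], which assumes $\beta_k\ge0$, sufficient descent, Zoutendijk's condition, bounded iterates and Property (\*). This property provides $B>1$ and $\lambda>0$ such that $\beta_k\le B$ always, and $\beta_k\le1/(2B)$ when $\|s_k\|\le\lambda$. Thus $\beta_k\le\frac12+(B/\lambda)\|s_k\|$, and (14) holds with $K=B/\lambda$ and with $-\frac12$ in place of the last $-1$. The same contradiction follows.

## 6 Conclusions

Under Assumption 2.1 and boundedness of the iterates, the convergence of CGSSML in the sense $\liminf\|g_k\|=0$ follows from the one-step identity (13). The determinant and measure function scalings need no further hypothesis. The trace scaling converges under sufficient descent and can fail without it, even when every direction is a descent direction and every step satisfies the standard Wolfe conditions. An additional restart test, or an upper bound on the slope accepted by the line search, restores the guarantee.

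## References

1. Perry, A.: A class of conjugate gradient algorithms with a two step variable metric memory. Discussion Paper 269, Northwestern University (1977)
2. Shanno, D.F.: Conjugate gradient methods with inexact searches. Mathematics of Operations Research, **3**, 244-256 (1978)
3. Dai, Y.H., & Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM Journal on Optimization, **23**, 296-320 (2013)
4. Andrei, N.: Conjugate gradient algorithms closest to self-scaling memoryless BFGS method based on clustering the eigenvalues of the self-scaling memoryless BFGS iteration matrix or on minimizing the Byrd-Nocedal measure function with different Wolfe line searches for unconstrained optimization. Technical Report No. 2/2019, Academy of Romanian Scientists, Bucharest (2019)
5. Byrd, R., & Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis, **26**, 727-739 (1989)
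6. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Mathematical Programming, **12**, 241-254 (1977)
7. Gilbert, J.C., & Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM Journal on Optimization, **2**, 21-42 (1992)
8. Hager, W.W., & Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM Journal on Optimization, **16**, 170-192 (2005)
9. Zoutendijk, G.: Nonlinear programming, computational methods. In Abadie, J. (Ed.) Integer and Nonlinear Programming. North-Holland, Amsterdam (1970)
10. Dai, Y.H., & Yuan, Y.: Convergence properties of Beale-Powell restart algorithm. Science in China, Series A, **41**, 1142-1150 (1998)
11. Liu, Z., Ni, Y., Liu, H., & Sun, W.: A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345 (2023)
12. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In Griffiths, D.F. (Ed.) Numerical Analysis, Lecture Notes in Mathematics, **1066**, 122-141 (1984)
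13. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM Journal on Optimization, **13**, 693-701 (2002)
14. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
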